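# Adaptive Policies with Nearly Minimax Regret and Nearly Linear Memory for Irreducible Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider average reward Markov decision processes with $N$ states, $K$ actions, rewards in $[0,1]$ and unknown transition matrices, controlled along a single trajectory. Known numbers $D$ and $H$ are assumed to bound the mean hitting times under every stationary policy and the span of the relative value function, respectively. We construct an adaptive policy that uses $\Lambda N$ bits of memory, where $\Lambda=(NKDT)^{o(1)}$. Its expected regret over $T$ stages is at most $\Lambda\sqrt{HNKT}$ plus a polynomial in $N,K,D,\Lambda$. Under the minorization condition $q_{ij}(a)\ge\delta$, the leading term is $\Lambda\sqrt{KT/\delta}$. For $N,K\ge2$, $N\delta\le1/4$ and $T$ above a fixed power of $K/\delta$, this is minimax up to a subpolynomial factor, even among policies with unlimited memory.

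**Keywords:** adaptive Markov decision processes, temporal differences, average reward, minorization condition, minimax regret, memory.

## 1 Introduction and notation

Classical adaptive policies for Markov decision processes (MDPs) estimate the transition law and solve the estimated model [13]. To save computation, Iki, Horiguchi, Yasuda and Kurano [9] learn $N$ state values from temporal differences (TDs), and prove adaptive optimality under a minorization condition. Their greedy step still consults the estimated matrices, so $N^2K$ numbers are stored. Is storage comparable to the state values alone enough, and how much reward must be given up for it?

The minimax regret has order $\sqrt{HNKT}$, up to logarithms and lower order terms [3, 10, 18]. The policies of [3, 18] cover weakly communicating MDPs, but retain the empirical matrices. The model-free policies of [16, 19] store on the order of $NK$ numbers, and their $\sqrt T$ bounds contain further polynomial factors. With a simulator, optimal sample complexity is known with about $NK$ numbers [14, 20]. The simulator method of [17] stores $O(N)$ numbers and loses two powers of the effective horizon. For bandits, nearly optimal regret is possible in constant space [12].

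In this paper we obtain the leading term $\sqrt{HNKT}$ with memory of order $N$, both up to subpolynomial factors, and without a simulator. Thus neither the matrices nor a table of action values has to be kept. For comparison, writing down one stationary policy takes $N\log_2K$ bits. The result requires irreducibility under every stationary policy and known bounds $D,H$. It has an additive polynomial term of large degree, so the construction is not offered as a practical method.

There are two difficulties. First, the optimality inequalities must be solved without remembering their coefficients. For this we combine Clarkson's reweighting [4], the averaging of sampled solutions as in [1], and recursive width reduction in the spirit of [15].

Second, forgotten actions must be measured again, and the controller has to travel to them. The main new step, Theorem 1, constructs one short list of actions that makes this travel inexpensive for almost every random batch of actions. It uses a logarithmic objective, as in the exploration designs of [11], and a leave-one-out argument related to [5]. Our stopping rule follows the idea of [6], and Lemma 2 is a form of the total variance argument [2].

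We now formulate the model. Let $S$ and $A$ have $N$ and $K$ elements, and write $z=(i,a)\in Z=S\times A$. Playing $z$ yields the observed reward $r(z)\in[0,1]$ and leads to state $j$ with probability $q_{ij}(a)$. The state and action at stage $t$ are $X_t,\Delta_t$. A *rule* $f:S\to A$ is identified with a stationary policy and with its $N$ pairs $(i,f(i))$.

For $1\le H\le D$, let $\mathbb Q(D,H)$ be the class of models with the following properties.

- Under every rule, the mean time to reach any state from any other is at most $D$.
- The solution $h$ of the optimality equation
$$\psi^*+h(i)=\max_a\Big\{r(i,a)+\sum_jq_{ij}(a)h(j)\Big\}$$
satisfies $\operatorname{sp}(h)=\max h-\min h\le H$.

The class $\mathbb Q_\delta$ of [9] is defined by $q_{ij}(a)\ge\delta$. Its mean hitting times are at most $1/\delta$. Moreover, $h$ may be taken as the fixed point of the Bellman operator with kernel $q_{ij}(a)-\delta$, whose values lie in $[0,1/(N\delta)]$. Hence
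$$\mathbb Q_\delta\subset\mathbb Q\big(1/\delta,\,1/(N\delta)\big).\tag{1}$$
The regret of a policy $\pi$ is
$$\mathcal R_T=\max_iE_\pi\Big(\sum_{t<T}\big(\psi^*-r(X_t,\Delta_t)\big)\ \Big|\ X_0=i\Big).$$
Memory includes all working space.

Section 2 collects lemmas. The policy is constructed and analysed in Section 3. Section 4 gives the lower bound.

## 2 Preliminary lemmas

Fix a horizon $T$ and an integer $\nu\ge1$. For a large absolute constant $C_0$, put
$$L=\lceil C_0\nu^2\log(2NKDT)\rceil,\quad b=L^{2\nu},\quad k=bL^2,\quad m=Nk^3,\quad \xi=k^{-3},\quad \lambda_j=b^{-j}/D.$$
Let $p$ be the least nonnegative integer with
$$\lambda_p\le\lambda_*:=D^{1/\nu}\sqrt{HNK/T}.$$

Constants in $O(\cdot)$ are absolute. In the proofs, $o(1)$ tends to zero as $C_0\to\infty$, uniformly in all other parameters. A quantity is *polynomial* if it is at most $(NKDk)^{O(1)}$. In particular, $1/\lambda_j$ need not be polynomial. Note that $\log(NKDkT)=o(L)$.

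We shall exclude polynomially many events, called *failures*, each of probability at most $e^{-L}$ times a polynomial. Their total probability is at most $1/T$. All assertions about the construction refer to the time before the first failure. The regret of a step means the expected sum of $\psi^*-r$ over its stages, stopped at the horizon or at the first failure.

For $v\in\mathbb R^S$ and $z=(i,a)$, define
$$\nabla_zv=\sum_jq_{ij}(a)\big(v(j)-v(i)\big),\qquad \sigma_z^2(v)=\sum_jq_{ij}(a)\big(v(j)-v(i)\big)^2,$$
$$g(v)=\frac1N\sum_jv(j),\qquad \operatorname{ex}(v)=g(v)-\psi^*,\qquad d_z(v)=g(v)-r(z)-\nabla_zv.$$
Thus $-d_z(v)$ is the mean of the temporal difference of [9], with $1/N$ in place of $\delta$.

We call $v$ *feasible on* a set of pairs if $d_z(v)\ge0$ there, and *feasible* if this holds on $Z$. Normalize $h$ by $g(h)=\psi^*$. Then $h$ is feasible, and $d_z(h)=0$ on an optimal rule $f^*$. The norm $\|\cdot\|$ is the supremum norm.

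**Lemma 1.** *If $\nabla_zu\le c$ on a rule, then $c\ge0$ and $\operatorname{sp}(u)\le Dc$. Every feasible $v$ satisfies*
$$\operatorname{ex}(v)\ge0,\qquad \operatorname{sp}(v-h)\le D\operatorname{ex}(v),\qquad \|v-h\|\le2D\operatorname{ex}(v),$$
*and $d_z(v)\le2D\operatorname{ex}(v)$ on $f^*$.*

*Proof.* The stationary mean of $\nabla_zu$ is zero, so $c\ge0$. Starting at $i$ and stopping on arrival at $j$ gives $u(j)-u(i)\le Dc$. Apply this to $\nabla_z(v-h)=\operatorname{ex}(v)-d_z(v)$ on $f^*$, and use $g(v-h)=\operatorname{ex}(v)$. □

**Lemma 2.** *Let $\lambda\le1/D$, and let $v$ be feasible with $\operatorname{ex}(v)\le\lambda/2$. From $v$ alone one can form $V$ such that $\operatorname{ex}(V)\le3\lambda/4$ and*
$$d_z(V)\ge\frac12d_z(v)+\frac\lambda8+\frac{\lambda}{32H}\sigma_z^2(V)\qquad(z\in Z).$$

*Proof.* By Lemma 1, $y=v-\min v$ takes values in $[0,2H]$. Put $\eta=\lambda/(32H)$ and $V=v-\eta y^2+\text{const}$, choosing the constant so that $g(V)=g(v)+\lambda/4$. Then
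$$d_z(V)=d_z(v)+\lambda/4+\eta\sigma_z^2(v)+2\eta y(i)\nabla_zv.$$
Here $0\le2\eta y(i)\le\lambda/8$ and $\nabla_zv\ge-1-d_z(v)$. Also $\sigma_z^2(V)\le\sigma_z^2(v)$, because $y-\eta y^2$ is 1-Lipschitz on $[0,2H]$. □

A task is *cheap* if it takes polynomially many expected stages, polynomially many operations apart from waiting, and $Nk^{O(1)}$ stored numbers.

**Lemma 3.** *Let $1/\alpha$ be polynomial. The following tasks are cheap, for every $\rho>0$.*

*(a) Estimating one row of $q$ within $\alpha$ in $\ell^1$.*

*(b) Maximizing $F_0$ subject to a satisfiable constraint $F_1\ge0$ on $\{\|u\|\le\rho\}$, with error $\alpha$ in the objective, its reported value and the constraint. Each $F_i$ is a sum or minimum of terms $\varphi(g(u)/\rho,\nabla_zu/\rho)$, indexed by a stored list or by $Z$. The functions $\varphi$ are concave, have polynomial Lipschitz constants, and are cheaply available to inverse polynomial accuracy.*

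*(c) Finding a rule with average reward within $\alpha\rho$ of optimal in an auxiliary MDP. Its actions form a stored list of pairs covering all states, and carry stored rewards in $[-\rho,\rho]$.*

*Proof.* (a) Play $a$ constantly and record the transitions out of $i$. Each takes at most $D+1$ expected stages. By Hoeffding's inequality, $O((N+L)/\alpha^2)$ transitions suffice.

(b) Apply projected supergradient ascent, with averaging, to $F_0+w\min(F_1,0)$, where $w=(\operatorname{osc}F_0+\alpha)/\alpha$ is polynomial. In each iteration estimate the rows afresh, one at a time. Keep only the running sum, or the term attaining the running minimum.

If the estimates change the objective uniformly by at most $\alpha'$, a supergradient of the estimated objective is a $2\alpha'$-supergradient of the true one. This adds $2\alpha'$ to the usual error bound. After rescaling by $\rho$, the diameter and Lipschitz constant are polynomial, so polynomially many iterations suffice.

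(c) By Lemma 1, the relative value function of every rule has span at most $2D\rho$. With discount factor $1-\gamma$, the discounted value multiplied by $\gamma$ is therefore within $2D\gamma\rho$ of the average reward. Take $\gamma=\alpha/(8D)$, run discounted value iteration with rows estimated by (a) at each use, and select a greedy rule. □

The independence of $\rho$ is essential. Once $d_z(V)$ has been measured, it is cheap to transfer that measurement to vectors near $V$.

A *half-space* is a set $\{z:\nabla_zu+\alpha r(z)+\beta>0\}$, with $u,\alpha,\beta$ arbitrary. These sets have VC dimension at most $N+2$.

**Lemma 4** (cf. [7, 8]). *(a) Take $m$ independent pairs from any distribution. With probability at least $1-e^{-L}$, the empirical frequency of every half-space is within $1/k$ of its probability.*

*(b) Average a symmetric $[0,1]$-valued function of $N$ arguments over all $N$-subsets of $Nk$ independent identically distributed variables. The result is more than $1/4$ below its mean with probability at most $e^{-k/8}$.*

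Part (a) follows from the Vapnik–Chervonenkis bound $8(m+1)^{N+2}e^{-m/(32k^2)}$. Part (b) is Hoeffding's inequality for U-statistics.

Let $\chi(x)=\log(1+x)$ for $x\ge0$ and $\chi(x)=x$ for $x<0$. This function is concave, and $\chi'(x)=1/(1+x^+)$ is 1-Lipschitz.

**Lemma 5.** *Let $\mathcal U\subset\mathbb R^S$ be nonempty, compact and convex. Let $E$ be a list of pairs $z$, each with a mark $c>0$. Put $x_z(u)=-\nabla_zu/c$, and let $u^*$ maximize $\Phi(u)=\sum_E\chi(x_z(u))$ on $\mathcal U$. The multipliers $\theta_z=\chi'(x_z(u^*))$ have the following properties.*

*(a) $\sum_E\theta_z(1+x_z(u))\le2|E|$ for $u\in\mathcal U$.*

*(b) $\frac12\sum_E(\chi'(x_z(u))-\theta_z)^2\le\Phi(u^*)-\Phi(u)$ for $u\in\mathcal U$. In particular, the multipliers do not depend on the choice of $u^*$.*

*(c) Multiplying the mark of one entry by $\gamma>1$ multiplies its multiplier by a number in $[1,\gamma]$.*

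*Proof.* Optimality gives $\sum\theta_z(x_z(u)-x_z(u^*))\le0$. Part (a) follows from $\chi'\le1$ and $x\chi'(x)\le1$. For (b), also sum the inequality for smooth concave functions,
$$\chi(x)\le\chi(x^*)+\chi'(x^*)(x-x^*)-\tfrac12(\chi'(x)-\chi'(x^*))^2.$$

For (c), let $y,y'$ be the values of $-\nabla_zu$ at the old and new maximizers. Put $\alpha=1/(c+y^+)$ and $\alpha'=1/(\gamma c+y'^+)$. Each maximizer remains optimal when the term of this entry is replaced by its tangent. Comparing the two tangent problems gives $(\alpha-\alpha')(y-y')\ge0$.

This excludes $y'>y$, so $\alpha'\ge\alpha/\gamma$. It also gives $\alpha'\le\alpha$ when $y'<y$, and the same is immediate when $y'=y$. The two multipliers are $c\alpha$ and $\gamma c\alpha'$. □

## 3 TD-based adaptive policies with small memory

For each level $j=0,\dots,p$, the policy builds a vector $V^j$ and a list $B^j$ of at most $Nk^5$ pairs. Put $s^j_z=d_z(V^j)$. A *batch* is a list of $Nk+1$ independent uniform pairs. Repeated pairs in a list count as separate entries. When the level is clear we write $V,B,s,\lambda$.

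**Condition $(*)$ at level $j$.**

(i) $\operatorname{ex}(V)\le\lambda$ and $s_z\ge\frac{\lambda}{32}\big(1+\sigma_z^2(V)/H\big)$ for all $z$.

(ii) Each $z\in B$ is stored with an estimate of $s_z$ that is correct within a factor 2. The list $B$ contains a designated rule $f_0$ on which $s_z\le3D\lambda$.

(iii) If $j\ge1$, then $s^{j-1}\le8b\,s^j$. Moreover, with probability at least $1-e^{-L}$, a fresh batch $Y$ satisfies
$$\sum_{z\in Y}\frac{d_z(v)}{s_z}\le k^{10}N\quad\text{for every }v\text{ feasible on }B\cup Y\text{ with }\operatorname{ex}(v)\le\lambda.\tag{2}$$

Put $R=13D^2\lambda$ and $\mathcal V=\{v:\|v-V\|\le R\}$. We shall often use the implication
$$v\text{ feasible on }f_0,\quad|\operatorname{ex}(v)|\le4\lambda\quad\Longrightarrow\quad v\in\mathcal V.\tag{3}$$
Indeed, $|g(v-V)|\le5\lambda$ and $\nabla_z(v-V)\le8D\lambda$ on $f_0$, so Lemma 1 applies.

On $\mathcal V$ we have $|d_z(v)-s_z|\le3R$. Call a pair *remote* if its estimate of $s_z$ exceeds $10R$. Every $v\in\mathcal V$ is feasible on remote pairs, and no pair of $f_0$ is remote.

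**Measurements.** A transition from $z=(i,a)$ to $i'$ gives the negative temporal difference
$$g(V)-r(z)-V(i')+V(i).$$
Its mean is $s_z\le4H$, its variance is at most $32Hs_z/\lambda$, and it deviates from its mean by at most $2H$.

Put $M=k^7H/\lambda$. To *measure* $z$, use rounds of $n=1,2,4,\dots$ fresh transitions. Stop after the first round whose sum $\Sigma$ is at least $M$, and report $\hat s_z=\Sigma/n$. Outside a failure, Bernstein's inequality gives
$$|\Sigma-ns_z|\le8\sqrt{HLns_z/\lambda}+2HL=o(1)\,\xi\,(ns_z+M).$$
A round that stops therefore has $ns_z\ge M/2$, and a round that does not stop has $ns_z\le2M$. Consequently there are at most $L$ rounds, and
$$|\hat s_z-s_z|\le\xi s_z,\qquad ns_z\le4M\ \text{ in every round}.\tag{4}$$
A measurement defines the function $\hat d_z(v)=\hat s_z+g(v-V)-\nabla_z(v-V)$, which is within $\xi s_z$ of $d_z(v)$ for every $v$.

A *pass* measures all entries of $K$ fresh batches. Each batch is processed and discarded before the next is drawn. By the Chernoff bound, outside a failure each pair occurs between $k/2$ and $2k$ times in a pass.

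**Lemma 6.** *Under Condition $(*)$, a pass at level $j$ can be performed with $Nk^{O(1)}$ stored numbers and regret at most $k^{O(1)}NKH/\lambda_j$ plus a polynomial. A pass at level 0 is cheap.*

*Proof.* At level 0 the number of required transitions is polynomial, and we simply wait for each. Let $j\ge1$, and consider a batch satisfying (2).

Suppose $w\ge1$ of its entries are unfinished. Form an auxiliary MDP whose actions are the entries of $B$ and $Y$, with the following rewards.

- An unfinished entry in a round of size $n$ has reward $\min\{(2k^{10}N/w)(4M/n),\,10R\}$.
- A finished entry, or an entry of $B$, has reward $-\hat s_z/4$. It is omitted if it is remote.

We claim that the optimal average reward exceeds $\lambda/64$. Otherwise the optimality equation provides $u$ with $g(u)=0$ such that the reward plus $\nabla_zu$ is at most $\lambda/64$ for each action.

Put $v=V+u$. For retained actions of the second kind, $\nabla_zu\le s_z/2+\lambda/64\le s_z$, so $v$ is feasible on them. By (3), $v\in\mathcal V$, and so $v$ is also feasible on the omitted actions.

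For an unfinished entry, the reward is at most $\lambda/64-\nabla_zu<10R$. Its truncation is therefore inactive, and (4) gives $d_z(v)\ge(2k^{10}N/w)s_z$. Summing contradicts (2), which proves the claim.

By Lemma 3(c), we can cheaply find a rule with positive auxiliary average reward. Follow it, crediting each transition to the entry played, until some entry completes a round. Then plan again. There are at most $L(Nk+1)$ such periods.

The relative value function of each rule has span at most $20DR$. Hence the expected auxiliary reward of a period, also when stopped early, is at least $-20DR$. The entry that finishes $w$-th from last collects at most $8k^{10}NML/w$. All positive rewards thus total at most $k^{O(1)}NM$.

It follows that the expected sum of $s_z$ over actions of the second kind is at most $k^{O(1)}NM$ plus a polynomial. By (4), unfinished entries contribute at most $4ML(Nk+1)$.

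Finally, $\psi^*-r(z)\le s_z+\nabla_zV$, and the expected sum of $\nabla_zV$ over a period is at most $2H$. Sum over the periods and the $K$ batches. □

**Weighted samples.** Let $\phi_1,\dots,\phi_{l-1}:Z\to[0,1]$, with $l\le k$, be *scores*. Suppose each can be cheaply evaluated within $1/k$ from a measurement of its argument. Put
$$\omega_l(z)=\exp\sum_{l'<l}\phi_{l'}(z),\qquad\Omega_l=\sum_z\omega_l(z).$$
These weights are never stored. During a pass we estimate the weight of each entry within a factor $e$. We keep $m$ slots and the running total of the estimated weights. Independently for each slot, the current entry replaces its contents with probability equal to the entry's share of that total.

Conditionally on the pass, this *weighted sample* consists of $m$ independent measured entries. Their common law $\mu_l$ gives the pair $z$ probability at least $\omega_l(z)/(4e^2\Omega_l)$. Since $e^x\le1+2x$ on $[0,1]$, any next score satisfies
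$$\Omega_{l+1}\le\big(1+60E_{\mu_l}\phi_l\big)\Omega_l.\tag{5}$$

**Lemma 7.** *Suppose Condition $(*)$ holds at levels $0,\dots,j$. Let $F$ be a concave function on the cube $\mathcal V$ of level $j$, of the form in Lemma 3(b) with $u=v-V^j$. One can find $v\in\mathcal V$ and a list $B^F$ of at most $Lm$ pairs such that*
$$d_z(v)\ge-s^j_z/k\qquad(z\in Z),\tag{6}$$
$$F(v')\le F(v)+1\quad\text{for every }v'\in\mathcal V\text{ feasible on }B^F.\tag{7}$$
*This takes $Nk^{O(1)}$ stored numbers and regret at most $k^{O(1)}D^{2/\nu}NKH/\lambda_j$ plus a polynomial.*

*Proof.* Let $J$ be least with $b^J\ge1300kD^2$. Then $J\le L$, and $k^J\le b^{2J}$ is polynomial.

For $n<0$, put $s^n=b^{-n}s^0$ and $\hat s^n=b^{-n}\hat s^0$, and use the passes and functions $\hat d$ of level 0. At all levels we then have $s^n\ge\lambda_n/32$ and $s^{n-1}\le8bs^n$. For the levels $n\ge j-J$, Lemma 1 shows that $V^{\max(n,0)}$ is within a polynomial multiple of $\lambda_j$ of every point of $\mathcal V$. Hence the functions $\hat d$ are cheap to evaluate there.

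We define a procedure $\mathrm{Solve}(n,E)$, where $E$ is a list of measured entries. An entry measured at level $n'$ imposes the constraint
$$\hat d_z(v)/\hat s_z^{n'}\ge-2\xi.$$
This constraint holds whenever $d_z(v)\ge0$, and in particular at $h\in\mathcal V$.

If $n=j-J$, the call is a *leaf*. It maximizes $F$ on $\mathcal V$ under the listed constraints, using Lemma 3(b) with $\alpha=\xi$.

If $n>j-J$, it performs the following for $l=1,\dots,k$. It draws a weighted sample $E_l$ in a pass at level $n$, sets $v_l=\mathrm{Solve}(n-1,E\cup E_l)$, and defines
$$\phi_l(z)=\min\big\{1,\ (-4k\,d_z(v_l)/s_z^n-1)^+\big\}.$$
A measurement determines this score within $O(k\xi)\le1/k$. The call returns the average of the $v_l$.

We show by induction that its output satisfies $d_z\ge-s_z^n/k$ on $Z$. At a leaf, $d_z\ge-3R\ge-s_z^{j-J}/k$ by the choice of $J$.

At a higher level, $v_l$ is an average of leaf solutions, each subject to $E_l$. Thus $d_z(v_l)\ge-5\xi s^n_z$ on $E_l$, and the half-space $\{\phi_l>0\}$ misses $E_l$. Lemma 4(a) gives $E_{\mu_l}\phi_l\le1/k$. By (5),
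$$\sum_l\phi_l(z)\le\log(NK)+60\le L.$$
Hence $d_z(v_l)\ge-s^n_z/(2k)$ in all but $L$ rounds. Using the induction hypothesis in those rounds, the average is at least
$$-\frac{s_z^n}{2k}-\frac Lk\cdot\frac{8b\,s_z^n}{k}\ge-\frac{s_z^n}{k}.$$

Let $v=\mathrm{Solve}(j,\emptyset)$, which satisfies (6). Let $B^F$ be the list of the leaf with the smallest reported objective value. By concavity, $F(v)$ is at least the smallest leaf value. The approximate optimality of the chosen leaf now gives (7).

The recursion has depth $J$, and each level holds $k$ vectors and one sample. Level $n$ makes $k^{j-n+1}$ passes. The regret bound follows from Lemma 6, since $\lambda_n=b^{j-n}\lambda_j$ and
$$(k/b)^J=(b^J)^{1/\nu}\le k^{O(1)}D^{2/\nu}.\qquad\square$$

By (6), the vector $(1-1/k)v+V/k$ is feasible. Lemma 1 therefore also gives
$$\operatorname{ex}(v)\ge-\lambda.\tag{8}$$

**Algorithm $(*)$.**

1. Construct $V^0$ and $B^0$ by cheap tasks, as described in the proof of Theorem 1. Set $j=0$.

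2. If $j=p$, go to step 4. Otherwise, working at level $j$, perform (a)–(c) for $l=1,\dots,k$.

   (a) Draw a list $Y_l$ of $N$ independent uniform pairs. In one pass, draw two independent weighted samples $G_l'$ and $G_l$ for the scores $\phi_1,\dots,\phi_{l-1}$ defined in (c). For each pair in $Y_l$, record its first measurement in this pass.

   (b) Apply Lemma 7 to
   $$F(v)=\frac1m\sum_{z\in G_l'}\chi\Big(\frac{\hat d_z(v)}{\hat s_z}\Big)-\frac{k\,g(v)}\lambda.$$
   From its output put $v_l=(1-1/k)v+V/k$ and $B_l=B^F\cup G_l'\cup f_0$. Measure the pairs of $B_l$ in one more pass.

   (c) Put $c_z=s_z+d_z(v_l)$. Give each measured entry the mark $\hat c_z=\hat s_z+\hat d_z(v_l)$, which is within $2\xi c_z$ of $c_z$. Let
   $$\mathcal U_l=\{u:g(u)=0,\ \nabla_zu\le\hat c_z\text{ on }B_l\}.$$
   Append $z$, with mark $c_z$, to the list $G_l\cup Y_l$, and let $\theta_l(z)$ be its multiplier over $\mathcal U_l$. Define $\phi_l(z)=(1-k^3\theta_l(z))^+$.

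3. Obtain $V^{j+1}$ by applying Lemma 2, with $\lambda_{j+1}$, to
   $$\bar v=\frac V{4b}+\Big(1-\frac1{4b}\Big)\frac1k\sum_lv_l.$$
   In one more pass at level $j$, estimate $s_z^{j+1}$ by $\hat d_z(V^{j+1})$. Let the new $f_0$ select the smallest estimate at each state. Let $B^{j+1}$ consist of this rule and all the lists $B_l,G_l$, together with their estimates. Increase $j$ by one and return to step 2.

4. Apply Lemma 7 to $F(v)=-g(v)/\lambda$, and measure $B^F$ in one pass. On the non-remote pairs of $B^F\cup f_0$, find a rule that minimizes the average of $\hat s_z$ within $\lambda$. Follow it until the horizon.

The scores in step 2(c) are admissible. Since $f_0\subset B_l$, Lemma 1 bounds the radius of $\mathcal U_l$ by a polynomial multiple of $\lambda$. All marks are at least $\lambda/64$. Lemma 3(b), followed by centring and a slight contraction towards 0, gives an almost optimal point of $\mathcal U_l$. Lemma 5(b) then gives the multiplier to any inverse polynomial accuracy. By Lemma 5(c), using a measured mark in place of $c_z$ changes the score by $O(\xi)$.

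**Theorem 1.** *For every model in $\mathbb Q(D,H)$, outside failures, Algorithm $(*)$ establishes Condition $(*)$ at each level that it completes.*

*Proof.* At level 0, minimize $\max_z(r(z)+\nabla_zv)$ on $\{\|v\|\le H\}$ by Lemma 3(b). The minimum is $\psi^*$. Adding a suitable constant to the approximate minimizer gives a feasible vector with excess at most $\lambda_0/2$. Lemma 2 gives (i). A cheap pass, selecting the smallest estimate at each state, gives (ii) by Lemma 1.

Now assume the condition up to level $j$. Unindexed quantities refer to that level.

*Parts (i) and (ii).* In step 2(b), compare $v$ with $h$ in (7). The $\chi$-terms are at least $-1$ at $h$, and are $o(L)$ from above on $\mathcal V$. Hence $\operatorname{ex}(v)\le(L-1)\lambda/k$. Each $v_l$ is therefore feasible with excess at most $\lambda_{j+1}/L$.

Thus $\operatorname{ex}(\bar v)\le\lambda_{j+1}/2$. Lemma 2 gives (i) and, for each $l$,
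$$s_z^{j+1}\ge\frac{s_z}{8b}+\frac{d_z(v_l)}{4k}\ge\frac{c_z}{4k}.\tag{9}$$
The estimates in step 3 have relative error $O(b\xi)=o(1)$, so (ii) follows from Lemma 1. The first assertion of (iii) is contained in (9). We prove (2) in three steps.

*Step A. For every $u\in\mathcal U_l$, uniformly in $u$,*
$$\mu_l\{z:-\nabla_zu>k^2c_z\}=o(1).\tag{10}$$

Put
$$w=\tfrac12(V+v_l)+\tfrac14u,\qquad v'=\tfrac12v_l+\tfrac12\big(1-\tfrac1k\big)h+\tfrac1{2k}w.$$
We have $d_z(w)=c_z/2-\nabla_zu/4\ge0$ on $B_l$ and $0\le\operatorname{ex}(w)\le\lambda$. Thus $v'$ is feasible on $B_l$, and it belongs to $\mathcal V$ by (3).

Let $v$ be the output in step 2(b). By (8),
$$\operatorname{ex}(v')\le\operatorname{ex}(v_l)+\lambda/k\le\operatorname{ex}(v)+3\lambda/k.$$
So (7) shows that the average $\chi$-term at $v'$ exceeds that at $v$ by at most 4.

At both vectors, each term is within 1 of $\log(1+d_z^+/s_z)$. On $G_l'$ we also have
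$$s_z+d_z(v)^+\le2c_z,\qquad s_z+d_z(v')\ge\tfrac12\big(c_z+d_z(w)/k\big).$$
Consequently
$$\frac1m\sum_{z\in G_l'}\log\Big(1+\frac{d_z(w)}{kc_z}\Big)\le8.$$
All summands are nonnegative, and those belonging to the set in (10) exceed $\log(k/4)$. That set therefore has empirical frequency $o(1)$. It is a half-space, so Lemma 4(a) proves (10).

*Step B. Every pair has a large multiplier in some round.*

The lists $G_l$ and $Y_l$ influence nothing until $\mathcal U_l$ has been determined. We may therefore regard them as drawn afterwards, in this order.

Append to $G_l\cup Y_l$ one further independent entry with law $\mu_l$. By (10) and Lemma 4(a), with probability $1-o(1)$ all but an $o(1)$ fraction of $G_l$ satisfy $-\nabla_zu^*\le k^2c_z$ at the maximizer $u^*$. Their multipliers are at least $1/(3k^2)$.

The appended entry is exchangeable with the entries of $G_l$. It therefore has such a multiplier with probability $1-o(1)$, and its score is then zero by Lemma 5(c). Hence the conditional expectation of $E_{\mu_l}\phi_l$ is $o(1)$.

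By (5) and Markov's inequality, $\Omega_{k+1}\le NKe^{L+o(k)}$ outside a failure. Thus $\sum_l\phi_l(z)\le k/8$ for every $z$.

Let $\bar\phi_l(z)$ be the conditional mean of $\phi_l(z)$ just before $Y_l$ is drawn. In this mean, every pair of $Z$ carries the mark given by its first measurement in the pass of step 2(a). These marks are well defined, although the policy does not retain them. Azuma's inequality gives $\sum_l\bar\phi_l(z)\le k/4$ for all $z$, outside a failure.

Choose $l(z)$ with $\bar\phi_{l(z)}(z)\le1/4$. Then, for $l=l(z)$,
$$P\big(\theta_l(z)\ge1/(2k^3)\big)\ge1/2\tag{11}$$
when $Y_l$ is replaced by $N$ fresh uniform pairs carrying those marks.

*Step C. Proof of (2).*

Let $Y=(z_1,\dots,z_{Nk+1})$ be a fresh batch. For a round $l$ and an $(N+1)$-set $I$ of positions, consider the list $G_l\cup(z_t)_{t\in I}$ over $\mathcal U_l$. The batch entries carry the marks just described.

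Condition on $z_t$, and apply Lemma 4(b) to the event in (11), using the other $Nk$ entries. Together with Lemma 5(c), this shows that the following holds with probability at least $1-(Nk+1)e^{-k/8}\ge1-e^{-L}$. For every $t$, in round $l(z_t)$, entry $t$ has multiplier at least $1/(3k^3)$ for at least a quarter of the sets $I$ containing $t$.

Let $v'$ be feasible on $B^{j+1}\cup Y$ with $\operatorname{ex}(v')\le\lambda_{j+1}$. Fix $l$ and put $u=(v'-v_l-g(v'-v_l))/64$. For each marked entry,
$$d_z(v')+64\nabla_zu=d_z(v_l)+g(v')-g(v_l)\le d_z(v_l)+\lambda\le64\hat c_z.$$
With $x_z(u)=-\nabla_zu/\hat c_z$, this reads
$$d_z(v')\le64\hat c_z\big(1+x_z(u)\big).\tag{12}$$
Hence $x_z(u)\ge-1$ on $B_l\cup G_l\cup Y$. In particular $u\in\mathcal U_l$.

Apply Lemma 5(a) to each $I$. Discard the nonnegative terms belonging to $G_l$, and average over $I$. Each list has at most $2m$ entries, and each position lies in at least a fraction $1/k$ of the sets $I$. We obtain
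$$\sum_{t:\,l(z_t)=l}\big(1+x_{z_t}(u)\big)\le48k^4m.$$
By (9) and (12), $d_z(v')/s_z^{j+1}\le512k(1+x_z(u))$. Summing over the $k$ rounds bounds the left side of (2) by $24576\,k^9N\le k^{10}N$. □

The main result follows.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Given $N,K,D,H,T$ and an integer $\nu\ge1$, the policy of Algorithm $(*)$ uses at most $NL^{C\nu}$ bits. For every model in $\mathbb Q(D,H)$ and every $t\le T$,*
$$\mathcal R_t\le L^{C\nu}D^{1/\nu}\sqrt{HNKT}+(NKDL^\nu)^C.$$
*The policy performs $O(1)$ arithmetic operations per stage and at most $(NKDL^\nu)^C$ further operations in total.*

*Proof.* We first examine step 4. By (7) and (8), every $v'\in\mathcal V$ feasible on $B^F$ has $\operatorname{ex}(v')\ge-2\lambda$.

Some rule on the retained pairs has an average of $s_z$ at most $4\lambda$. Otherwise the optimality equation gives $u$ with $g(u)=0$ and $s_z-\nabla_zu\ge4\lambda$ on those pairs. Then $v'=V+u-4\lambda$ is feasible on them and has excess in $[-4\lambda,-3\lambda]$. By (3), it lies in $\mathcal V$ and is also feasible on the remote pairs. This is a contradiction.

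The selected rule therefore has an average of $s_z$ at most $18\lambda$. This average equals $g(V)$ minus the average reward of the rule. Following the rule thus costs at most $18\lambda_*T+D$.

Before that, there are at most $pk+1$ applications of Lemma 7 and $O(pk+1)$ other passes, where $p\le L$. If $p=0$, they are all cheap. Otherwise $\lambda_p>\lambda_*/b$, and their regret is at most
$$k^{O(1)}D^{2/\nu}NKH/\lambda_*$$
plus a polynomial. There are polynomially many cheap tasks, and failures contribute at most 1. Substituting $\lambda_*$ and $k=L^{2\nu+2}$ proves the regret bound.

The policy stores $k^{O(1)}$ vectors and lists, each of length $Nk^{O(1)}$. Fixed-point numbers of $k^2$ bits suffice. Indeed, the weights are at most $e^{O(k)}$, and every computed quantity is needed only to accuracy $(NKDkT)^{-O(1)}$. The margins in Lemma 2 and in $d_z(v_l)\ge s_z/k^2$ preserve feasibility under rounding. Random choices can be realized within total variation $e^{-L}$, with discrepancies counted as failures.

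If a step is undefined or exceeds its prescribed size, the policy plays a fixed action from then on. This happens only after a failure, and it makes the resource bounds hold on every path. Outside the polynomially many computations, a stage needs only a table look-up and the addition of one temporal difference or count. □

**Corollary.** *Put $\ell=\log(16NKDT)$ and*
$$\Lambda=\exp\big(C'\log\ell+C'\sqrt{\log D\,\log\ell}\,\big),$$
*where $C'$ is a suitable absolute constant. Given $N,K,D,H$, there is one policy that, for every $T$, uses at most $\Lambda N$ bits up to stage $T$ and satisfies*
$$\mathcal R_T\le\Lambda\sqrt{HNKT}+\Lambda(NKD)^C\quad\text{on }\mathbb Q(D,H).$$
*In particular it is adaptively optimal. For known $\delta$, taking $D=1/\delta$ gives*
$$\mathcal R_T\le\Lambda\sqrt{KT/\delta}+\Lambda(K/\delta)^{2C}\quad\text{on }\mathbb Q_\delta.$$

*Proof.* In Theorem 2 take $\nu=1+\lfloor\sqrt{\log D/\log\ell}\rfloor$, so that $\log L=O(\log\ell)$. Restart the policy with horizons $1,2,4,\dots$ and sum the bounds. This gives $\limsup_T\mathcal R_T/T\le0$, which is adaptive optimality. The last assertion follows from (1) and $N\le1/\delta$. □

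## 4 A lower bound example

The argument of [10] can be adapted so that all its models satisfy the minorization condition.

**Theorem 3.** *There are absolute constants $c,C_1>0$ such that the following holds for $N,K\ge2$, $N\delta\le1/4$ and $T\ge C_1K/\delta$. Every policy, whatever its memory, has $\mathcal R_T\ge c\sqrt{KT/\delta}$ on some model in $\mathbb Q_\delta$.*

*Proof.* Put $\beta=N\delta$ and $\varepsilon=\frac1{100}\sqrt{K/(\delta T)}$. The states are $0,\dots,N-1$, and the process starts at 0. The reward is 1 at state 0 and zero elsewhere.

Choose independent uniform actions $a_i$ for $i\ne0$. Every row gives mass $\delta$ to each state. At $i\ne0$, an additional mass $\beta(1+\varepsilon I_{\{a=a_i\}})$ goes to state 0. All remaining mass stays at the current state.

The optimality equation gives $h(0)-h(i)=1/(\beta(2+\varepsilon))$. Each wrong action therefore has $d_z(h)\ge\varepsilon/3$. If $W$ counts the wrong actions, then
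$$\mathcal R_T\ge\varepsilon EW/3-1/\beta.\tag{13}$$

Fix $i\ne0$ and the preferred actions at the other states. Let $P_a$ be the law when $a_i=a$, and let $P_0$ be the law with no preferred action at $i$. Let $Q$ count the visits to $i$, and let $Q_a$ count the plays of $(i,a)$.

Under $P_0$, the probability of being at $i$ next is $\delta+(1-2\beta)I_{\{X_t=i\}}$, regardless of the policy. Solving this recursion gives
$$\frac T{4N}\le E_0Q\le\frac T{2N},\qquad E_0Q^2\le2E_0Q\Big(\frac T{2N}+\frac1{2\beta}\Big)\le\frac{2T}NE_0Q.$$
Put $U_a=\min(Q-Q_a,4T/N)$. Since $U_a\ge Q-Q_a-NQ^2/(16T)$, we have
$$\frac1K\sum_aE_0U_a\ge\frac38E_0Q\ge\frac{3T}{32N}.$$

The Kullback–Leibler divergence of the unperturbed row from the perturbed row is at most $\beta^2\varepsilon^2(1/\beta+4)\le2\beta\varepsilon^2$. The chain rule and the inequalities of Pinsker and Jensen give
$$\frac1K\sum_a\|P_a-P_0\|_{TV}\le\sqrt{\beta\varepsilon^2E_0Q/K}\le\frac1{100\sqrt2}.$$
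Hence $K^{-1}\sum_aE_aU_a\ge T/(16N)$.

Summing over $i$ shows that $EW\ge T/32$ on average over the models. For large $C_1$, the term $1/\beta$ in (13) is absorbed, and the theorem follows. □

Thus, for $N,K\ge2$, $N\delta\le1/4$ and $T$ above a fixed power of $K/\delta$, restricting the controller to $\Lambda N$ bits increases the minimax regret on $\mathbb Q_\delta$ by at most a factor $O(\Lambda)$. We have not shown that $\Lambda$ can be made polylogarithmic, or that the result extends to all weakly communicating MDPs.
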